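# A six-agent ring on which adaptive prescribed performance synchronization fails for every common choice of gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether gain tuning can make the distributed adaptive controller of Hashim, El-Ferik and Lewis (2017) guarantee prescribed performance. In general it cannot. We exhibit a directed ring of six agents with weak pinning, a wide initial funnel and a leader resting at the origin. For every choice of coupling, adaptation and leakage gains shared by the agents, there are constant plant parameters for which the control and the estimates become unbounded in finite time. This happens even though the agents start synchronized and the estimates start at zero. The example covers every barrier feedback whose square is asymptotically dominated by the adaptation signal. We also prove a guarantee for the original controller. If the funnel keeps all states nonnegative, then a large coupling gain and any positive leakage keep all signals bounded on every leader-rooted digraph. Consequently, shifting the regressor by a known constant removes the obstruction.

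**Index Terms:** Prescribed performance, Transformed error, Multi-agent systems, Distributed adaptive control, Finite-time escape, Directed graphs.

## I. Introduction

In cooperative tracking, a group of agents must follow a leader while each agent sees only its neighbors. Prescribed performance control adds a requirement on the transient: every error must remain inside a shrinking funnel. The requirement is enforced through a transformed error that diverges on the funnel boundary (Bechlioulis & Rovithakis, 2008).

In the literature, Das and Lewis (2010) synchronized unknown first-order agents on strongly connected digraphs by local adaptation. Hashim, El-Ferik and Lewis (2017), called HEL below, combined this scheme with prescribed performance. Each agent models its uncertainty as $\theta_i|x_i|+\sigma_i$ and updates its estimates along the gradient of the squared transformed error. El-Ferik, Hashim and Lewis (2018) use the same structure with neural regressors. Theorem 1 of HEL asserts that a large coupling gain, with a matching leakage gain, keeps the transformed errors bounded on every strongly connected digraph. Its proof has a gap (Remark 2), which leaves open whether some other gain condition would succeed.

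On the other hand, guarantees are available for designs that keep such an estimator out of the network loop. Bechlioulis and Rovithakis (2017) and, on undirected graphs, Lee, Trenn and Shim (2022) use no estimator. Li, Wang and Huang (2022) place a distributed filter between the network and the adaptive loops. Peng and Huang (2026) combine barrier feedback with a linear internal model. Classical instabilities of adaptive control come from disturbances or unmodeled dynamics, and leakage is a standard remedy (Ioannou & Kokotović, 1984). We know of no earlier example on which the HEL controller fails for all gains, and of no valid guarantee for it on general digraphs.

In this work, we give both.

1. On a fixed six-agent ring with weak pinning, a wide initial funnel and a leader at the origin, every tuning shared by the agents fails for some plant (Theorem 1). The plant is exactly of the parametrized form, with constant parameters. Without adaptation, the same feedback would succeed.
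2. If the funnel keeps the states in an interval $[0,X]$, then positive leakage and a large coupling gain suffice on every leader-rooted digraph. The required gain does not depend on the size of the uncertainty (Theorem 2).

The failure comes from the corner of $|x|$. An agent that is pushed through the origin at speed $V$ learns a slope of order $V$. On the other side, this slope accelerates it to a speed of order $V|x|$. It then pushes the next agent through the origin, and the process repeats ever faster around the ring.

Sections II and III fix the graph notation and the closed loop. Section IV constructs the escape, and Section V proves the guarantee. Section VI gives examples, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\underline 1$ is the vector of ones, $y^+=\max\{y,0\}$, and $\phi(x)=[1,|x|]^\top$.

## II. Basic Graph Theory

Agent $i\in\{1,\dots,N\}$ hears agent $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and hears the leader with weight $b_i\ge0$. Let $L$ be the Laplacian, $B=\mathrm{diag}\{b_i\}$ and $m_i=b_i+\sum_ja_{ij}$.

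The digraph is *leader-rooted* if every agent is reachable from the leader. We assume this throughout. Then $L+B$ is a nonsingular M-matrix, so its inverse is nonnegative. Put

$$q=(L+B)^{-1}\underline1,\qquad p_i=1/q_i,\qquad W=[a_{ij}/m_i].$$

Since $(Wq)_i=q_i-1/m_i$,

$$Wq\le\lambda q,\qquad \lambda:=\max_i\Big(1-\frac1{m_iq_i}\Big)\in[0,1). \tag{1}$$

## III. Problem Formulation

Consider the agents

$$\dot x_i=u_i+\theta_i|x_i|+\sigma_i+w_i(t,x_i), \tag{2}$$

where $\theta_i,\sigma_i$ are unknown constants. The unknown function $w_i$ is continuous, locally Lipschitz in $x_i$, and bounded for bounded $x_i$ uniformly in $t$. The known linear terms in HEL are cancelled by its controller up to a bounded term, which we include in $w_i$. The leader state $x_0(t)$ is bounded and has a bounded continuous derivative.

The synchronization errors are $e=(L+B)(x-x_0\underline1)$. The performance functions are $\rho_i(t)=(\rho_{i0}-\rho_{i\infty})e^{-\ell_it}+\rho_{i\infty}$, with $\rho_{i0}\ge\rho_{i\infty}>0$ and $\ell_i>0$. The funnel is $|s_i|<1$, where $s_i=e_i/(\bar\delta\rho_i)$.

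Given $\bar\delta>\underline\delta>0$ and $\xi>0$, put $\delta=\underline\delta/\bar\delta$ and

$$\psi(s)=\frac{\mathrm{erf}(\xi\bar\delta s)}{2\sqrt\pi}\ln\frac{\delta+|s|}{1-|s|},\qquad \varrho(s)=\frac12\Big(\frac1{\delta+|s|}+\frac1{1-|s|}\Big).$$

With $\epsilon_i=\psi(s_i)$ and $r_i=\varrho(s_i)/(\bar\delta\rho_i)$, the HEL controller is

$$u_i=-c\epsilon_i-\hat\theta_i|x_i|-\hat\sigma_i,\qquad
\frac{d}{dt}\begin{bmatrix}\hat\sigma_i\\ \hat\theta_i\end{bmatrix}=\Gamma_ip_im_ir_i\epsilon_i\,\phi(x_i)-k\Gamma_i\begin{bmatrix}\hat\sigma_i\\ \hat\theta_i\end{bmatrix}. \tag{3}$$

**Remark 1.** The scalar update law in HEL is printed with $x_i$ in place of $|x_i|$. Its Lyapunov argument requires $|x_i|$, and its vector law uses the norm, so we take (3) as the intended law. The two versions agree when $x_i\ge0$.

Define

$$\vartheta_i=[\alpha_i,\beta_i]^\top=[\sigma_i-\hat\sigma_i,\ \theta_i-\hat\theta_i]^\top,\qquad \vartheta_i^\circ=[\sigma_i,\theta_i]^\top,\qquad z_i=\alpha_i+\beta_i|x_i|,$$

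and let $R_i(t)=\bar\delta\rho_i(t)/m_i$. The closed loop is

$$\dot x_i=z_i-K(s_i)+w_i,\qquad \dot\vartheta_i=-\frac{G_i(s_i)}{R_i(t)}\,\phi(x_i)-\kappa_i(\vartheta_i-\vartheta_i^\circ), \tag{4}$$

where $K=c\psi$, $G_i=\Gamma_ip_i\varrho\psi$ and $\kappa_i=k\Gamma_i$. For all $c,\Gamma_i>0$, the pair $(K,G_i)$ has the following property.

**Property 1.** $K$ and $G$ are odd and locally Lipschitz on $(-1,1)$, and $K$ is nondecreasing near $1$. As $s\to1$, $K(s)\to\infty$ and $G(s)/K(s)^2\to\infty$.

Property 1 also holds for $K=c\psi$ and $G=\Gamma\psi'\psi$ with $\psi=\operatorname{artanh}s$, $\tan(\pi s/2)$ or $s/(1-s^2)$.

**Remark 2.** Let $P=\mathrm{diag}\{p_i\}$. HEL's Proposition 1 claims that $P\,\mathrm{diag}\{r_i\}(L+B)$ has a positive definite symmetric part for all $r_i>0$. Suppose that $a_{ij}>0=a_{ji}$. The corresponding $2\times2$ principal minor is a positive multiple of $4p_jr_jm_im_j-p_ir_ia_{ij}^2$, which is negative when $r_i/r_j$ is large. Valid constant weightings are discussed by Zhang, Li, Qu and Lewis (2015).

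## IV. Escape for Every Common Tuning

**Assumption 1.**

1. There are six agents, with indices taken modulo 6. Agent $i$ hears only agent $i-1$, with weight $a$, and the leader, with weight $b>0$. Thus $p_i=b$ and $\lambda=a/(a+b)$.
2. $x_0\equiv0$ and $w_i\equiv0$. All agents use the same $\rho_i$, the same $\kappa_i\ge0$, and the same pair $(K,G)$ with Property 1.
3. $\lambda\ge1-\mu/16$ and $R:=R_i(0)\ge R_*$.

Here $\mu=e^{-108}$, and $R_*$ is an absolute constant, taken large enough for the numerical inequalities below. We also set $D_*=4e^{28}$. None of these constants depends on $K$, $G$ or $\kappa_i$, and we have not tried to optimize them.

On the ring, $R_i(t)s_i=x_i-\lambda x_{i-1}$. We choose $\vartheta^\circ_{i+3}=-\vartheta_i^\circ$. Since $K,G$ are odd and $\phi$ is even, the subspace $x_{i+3}=-x_i$, $\vartheta_{i+3}=-\vartheta_i$ is invariant. We work in this subspace.

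Fix $t_f>0$ so small that $R_i(t)\ge R-\frac12$ on $[0,t_f]$. Fix $\bar s\in[1-\frac1{2R},1)$ such that $K$ and $G$ are positive and $K$ is nondecreasing on $[\bar s,1)$. Then $\bar sR_i(t)\ge R-1$ on $[0,t_f]$. Say that agent $i$ is *in contact* when $s_i<-\bar s$. We have

$$x_i>\lambda x_{i-1}-R\ \text{ always},\qquad x_i\le\lambda x_{i-1}-R+1\ \text{ in contact}. \tag{5}$$

**Rescaling.** Given a time $t_1$ and a large scale $S$ with $\|\vartheta_i^\circ\|\le2S$, put $\tau=S(t-t_1)$ and write $'$ for $d/d\tau$. In the two lemmas below, $\vartheta_i,\alpha_i,\beta_i,z_i$ denote the original quantities divided by $S$. In contact, let

$$J_i=\frac{|K(s_i)|}{S},\qquad F_i=\frac{|G(s_i)|}{S^2R_i(t)},\qquad U_i=\frac1{S^2}\int_{\bar s}^{|s_i|}G(s)\,ds.$$

Out of contact, set all three to zero. Put $E_i=(\|\vartheta_i\|^2+2U_i)^{1/2}$. As long as

$$t\le t_f,\qquad s_i\le\bar s,\qquad \|\vartheta_i\|\le R^2, \tag{6}$$

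equation (4) gives, almost everywhere,

$$x_i'=z_i+J_i+o(1),\qquad \vartheta_i'=F_i\phi(x_i)+o(1),\qquad U_i'=F_i\big(\lambda x_{i-1}'-x_i'+o(1)\big). \tag{7}$$

Here $o(1)\to0$ as $S\to\infty$ with the network and controller fixed, uniformly over solutions and over $t_1$. In particular, on $0\le\tau\le1$, both $\alpha_i$ and $\beta_i$ are nondecreasing up to $o(1)$. Out of contact, they are constant up to $o(1)$.

The next lemma gives bounds that do not depend on the gains. Part (a) uses the usual adaptive Lyapunov function, centered at an artificial parameter. This is the monotonicity argument of the relaxation method (Motzkin & Schoenberg, 1954).

**Lemma 1.** Suppose that (6) and $\lambda x_{i-1}'\le Y-1$ hold on $[0,\tau_1]$, where $\tau_1\le1$. For large $S$:

(a) If a constant vector $\vartheta^*$ satisfies $\phi(x_i)^\top\vartheta^*\ge Y$ at all contact times in $[0,\tau_1]$, then $E_i(\tau_1)\le E_i(0)+2\|\vartheta^*\|+o(1)$.

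(b) $J_i(\tau_1)\le\max\{J_i(0),\ Y-\min_{[0,\tau_1]}z_i\}$.

(c) $\int_0^{\tau_1}J_i\,d\tau=o(1)$.

**Proof:** (a) Let $V=\|\vartheta_i-\vartheta^*\|^2+2U_i$. By (7),

$$\tfrac12V'\le F_i\big(\lambda x'_{i-1}-\phi(x_i)^\top\vartheta^*-J_i+o(1)\big)+o(1)\sqrt V\le o(1)\sqrt V.$$

So $\sqrt V$ increases by at most $o(1)$. The claim follows from $|\sqrt V-E_i|\le\|\vartheta^*\|$.

(b) We may assume contact at $\tau_1$. Let $s_i$ attain its minimum over $[0,\tau_1]$ at $\tau_0$. Then $J_i(\tau_1)\le J_i(\tau_0)$. If $\tau_0>0$, then $s_i'(\tau_0)\le0$. Hence $z_i+J_i\le\lambda x_{i-1}'+o(1)\le Y$ at $\tau_0$.

(c) We have $\int F_i=\alpha_i(\tau_1)-\alpha_i(0)+o(1)\le2R^2+o(1)$. Wherever $J_i\ge S^{-1/2}$, we have $|K(s_i)|\ge S^{1/2}$, so $J_i^2/F_i=R_iK^2/|G|=o(1)$ by Property 1. Thus $\int J_i^2=o(1)$, which implies (c). ∎

**Definition 1.** Agent 1 is *launched* at time $t_1$ with scale $S$ if, at $\tau=0$,

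- (L1) $x_1=R/2$, $\beta_1=1$ and $|\alpha_1|\le\sqrt R$;
- (L2) $x_2\le-\mu R$, $E_2\le3$ and $J_2\le R$;
- (L3) $-(1+\mu/4)R\le x_3\le-R/2$ and $\|\vartheta_3\|\le1/10$.

The launch of any other agent is defined by shifting the indices.

**Lemma 2.** Under Assumption 1, the following holds for all sufficiently large $S$. If agent 1 is launched at $t_1\le t_f-1/S$ with scale $S$, then agent 2 is launched before time $t_1+1/S$ with a scale $\Lambda S$, where $\Lambda\ge R/(5D_*)\ge2$.

**Proof:** Let $[0,\tau_e)$ be the maximal interval on which the solution exists and

$$\tau<1,\quad x_1<(1+\tfrac\mu4)R,\quad x_2<\tfrac R2,\quad |s_1|<\bar s,\quad s_2,s_3<\bar s,\quad \|\vartheta_i\|<R^2. \tag{8}$$

These inequalities hold at $\tau=0$, by Definition 1, (5) and $x_6=-x_3$. Steps 1–4 take place on $[0,\tau_e)$. We use the increasing function $g(x)=\mathrm{sign}(x)\ln(1+|x|)$, for which $g(x_i)'=x_i'/(1+|x_i|)$. Out of contact,

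$$|g(x_i)'|\le\|\vartheta_i\|+o(1). \tag{9}$$

*Step 1: agent 1 moves freely.* Agent 1 is never in contact, so $x_1'=x_1+\alpha_1(0)+o(1)$. Hence $x_1'\ge0.9x_1$ and $x_1\ge R/2$. The lower boundary for agent 2 is $h=\lambda x_1-R$. It satisfies

$$h\ge-0.6R,\qquad R/3\le h'\le x_1'\le2R-1. \tag{10}$$

In particular, $|x_2|\le0.6R$.

*Step 2: upper bounds for agent 2.* Apply Lemma 1 with $Y=2R$. The choice $\vartheta^*=[2R,0]^\top$ gives $E_2\le5R$.

Suppose that $h(\tau)=-d\le-1$. Since $h$ is increasing, (5) shows that $1+|x_2|\ge d$ at all contact times up to $\tau$. The choice $\vartheta^*=(2R/d)[1,1]^\top$ then gives $E_2(\tau)\le3+4\sqrt2R/d+o(1)\le9R/d$. In all cases, therefore,

$$\|\vartheta_2\|\le\frac{9R}{\max\{1,-h\}}. \tag{11}$$

When $x_2\le1$, we have $|x_2|\le\max\{1,-h\}$, so $z_2\le9\sqrt2R\le13R$. Also, $\alpha_2,\beta_2\ge-3-o(1)$ throughout. Thus $z_2\ge-2R$, and Lemma 1(b) gives $J_2\le4R$. It follows that

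$$x_2'\le18R\ \text{ if }x_2\le1,\qquad x_2'\le10R+\beta_2x_2\ \text{ if }x_2\ge1. \tag{12}$$

*Step 3: agent 2 learns a large slope.* We first claim that

$$x_2\le-3\quad\text{whenever}\quad h\le-D_*. \tag{13}$$

If there has been no contact so far, then (9) gives $g(x_2)\le-\ln(1+\mu R)+4\le-\ln4$.

Otherwise, let $\tau_0$ be the supremum of the contact times so far, and put $d=-h(\tau_0)\ge D_*$. By (5), $g(x_2(\tau_0))\le-\ln d$. By (10), the time elapsed since $\tau_0$ is at most $3d/R$. During this time, $\|\vartheta_2\|\le9R/d+o(1)$ by (11). Hence (9) gives $g(x_2)\le-\ln d+28\le-\ln4$. This proves (13).

Suppose now that $x_2$ first reaches $-1$ at $\tau_b$. By (5) and (13), $-D_*<h(\tau_b)<-1$. So $g(x_2)$ has risen by at least $\ln2$ since the moment when $h=-D_*$, and this took time at most $3D_*/R$.

Put $I=\int_0^{\tau_b}F_2|x_2|\,d\tau$. On $[0,\tau_b]$ we have $|x_2|\ge1$, so both $\alpha_2$ and $\beta_2$ are at most $3+I+o(1)$. Thus $g(x_2)'\le3+I+J_2+o(1)$. By Lemma 1(c),

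$$\ln2\le\frac{3D_*}{R}(3+I)+o(1).$$

Since $\beta_2\ge I-3-o(1)$ from $\tau_b$ onward, and $(\ln2)/3>1/5$, we obtain

$$\beta_2\ge\frac R{5D_*}\qquad(\tau\ge\tau_b). \tag{14}$$

Once $x_2\ge1$, it follows that

$$x_2'\ge\beta_2x_2-4\ge\tfrac12\beta_2x_2. \tag{15}$$

Hence $\tau_e$ occurs at most $10D_*(\ln R)/R$ after $x_2$ reaches $1$. Because $x_2>h$, agent 2 reaches $1$ before $h$ does. By (10),

$$x_1\le\frac{R+1}\lambda+20D_*\ln R\le\Big(1+\frac\mu8\Big)R. \tag{16}$$

Together with $x_1\ge\frac R2e^{0.9\tau}$, this gives $\tau_e\le0.8$.

*Step 4: agent 3 stays far from the origin.* At $\tau=0$,

$$x_3-\lambda x_2\ge-(1+\mu/4)R+\lambda\mu R\ge-(1-\mu/2)R.$$

So agent 3 starts out of contact, with $E_3(0)\le1/10$ and $J_3(0)=0$. Define

$$Y(\tau)=\begin{cases}20R,&x_2(\tau)<1,\\ 20R+\beta_2(\tau)x_2(\tau),&x_2(\tau)\ge1.\end{cases}$$

By (12), (15) and the monotonicity of $\beta_2$ up to $o(1)$, we have $\lambda x_2'\le Y(\tau)-1$ on all of $[0,\tau]$. By (15), $\int Y\,d\tau\le21R$.

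In contact, $x_3\le\lambda x_2-R+1\le-0.4R$. Lemma 1(a), with $\vartheta^*=[0,\,2.5Y(\tau)/R]^\top$, therefore gives

$$E_3(\tau)\le\tfrac1{10}+5Y(\tau)/R+o(1). \tag{17}$$

Thus $\int\|\vartheta_3\|\,d\tau\le105.1+o(1)$. Agent 3 starts below $-0.4R$ and is out of contact above that level. So (9) yields $g(x_3)\le-\ln(0.4R)+106$, and hence $x_3\le-\mu R$.

In the other direction, $\alpha_3,\beta_3\ge-0.1-o(1)$ implies $g(x_3)'\ge-0.11$. Altogether,

$$-1.2R\le x_3\le-\mu R. \tag{18}$$

In particular, $z_3\ge-R$. Lemma 1(b) then gives $J_3\le Y+R$.

*Step 5: the next launch.* By (10), (16) and (18),

$$-0.7R\le x_1+\lambda x_3\le(1-\mu/2)R,\qquad x_2-\lambda x_1\le R/2,\qquad x_3-\lambda x_2\le0.6R.$$

Also $\|\vartheta_1\|\le\sqrt R+2$ and $\|\vartheta_2\|\le5R$, and (17) gives $\|\vartheta_3\|\le13R$. So every inequality in (8), except $x_2<R/2$, holds with a margin. Since $J_2,J_3$ are bounded and $K\to\infty$, the errors $s_2,s_3$ stay away from $-1$. The solution therefore extends to $\tau_e$, and $x_2(\tau_e)=R/2$.

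Put $\Lambda=\beta_2(\tau_e)$, which is at least $R/(5D_*)$ by (14). Changing the scale to $\Lambda S$ divides $\vartheta_i$, $E_i$ and $J_i$ by $\Lambda$. At $\tau_e$, the three launch conditions hold:

- (L1) for agent 2, because $|\alpha_2|/\Lambda\le25D_*\le\sqrt R$.
- (L2) for agent 3, by (18), $E_3\le101+2.5\Lambda\le3\Lambda$ and $J_3\le21R+\Lambda R/2\le\Lambda R$.
- (L3) for agent 4, because $x_4=-x_1$ and $\|\vartheta_4\|=\|\vartheta_1\|\le\sqrt R+2\le\Lambda/10$. ∎

**Theorem 1.** Under Assumption 1, for every $t_f>0$ there are constants $\theta_i,\sigma_i$ with the following property. The solution of (4) with $x(0)=0$ and $\hat\theta(0)=\hat\sigma(0)=0$ has a maximal interval $[0,t^*)$ with $t^*<t_f$. On this interval, the control and the estimates are unbounded, and $\sup_t\max_i|s_i(t)|=1$.

In particular, on this ring and with this funnel, the conclusion holds for controller (3) for every $c>0$, every $k\ge0$ and every common $\Gamma_i=\Gamma>0$.

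**Proof:** Decrease $t_f$ if necessary, as above. For a large $S_0$, choose

$$\vartheta_1^\circ=S_0\Big[\frac{R}{2(e^{10R}-1)},\,1\Big]^\top,\qquad \vartheta_2^\circ=S_0\big[-\tfrac1{40},0\big]^\top,\qquad \vartheta_3^\circ=S_0\big[-\tfrac3{40},0\big]^\top,$$

and $\vartheta^\circ_{i+3}=-\vartheta_i^\circ$. Zero initial estimates mean that $\vartheta_i(0)=\vartheta_i^\circ$.

Rescale by $S_0$ at $t=0$. Without contact and without the $o(1)$ terms, (7) has the solution

$$x_1=\frac R2\,\frac{e^\tau-1}{e^{10R}-1},\qquad x_2=-\frac\tau{40},\qquad x_3=-\frac{3\tau}{40}.$$

For $0\le\tau\le10R$, it satisfies $|x_i-\lambda x_{i-1}|\le3R/4$ for all $i$. At $\tau=10R$, it crosses $x_1=R/2$ transversally, with $x_2=-R/4$ and $x_3=-3R/4$.

By Gronwall's inequality, the true solution converges to this one as $S_0\to\infty$, on a slightly longer interval. So for large $S_0$, agent 1 is launched at a time $t_1\le(10R+1)/S_0$ with scale $S_1=S_0(1+o(1))$.

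Take $S_0$ so large that Lemma 2 applies to all scales $S\ge S_1$, and that $t_1+2/S_1<t_f$. By induction, there are launches at times $t_n$ with scales $S_n$, where

$$S_{n+1}\ge2S_n,\qquad t_{n+1}-t_n\le1/S_n.$$

Thus $t_n\uparrow t^*<t_f$. At $t_n$, the launched agent has $\theta_i-\hat\theta_i=S_n$ and $\dot x_i\ge0.45RS_n$. The states remain bounded, because they lie in the funnel. Hence the control and the estimates are unbounded. If all $|s_i|$ stayed away from $1$, then (4) would keep the estimates bounded on $[0,t^*)$. ∎

**Remark 3.** On the ring, $Q=P(L+B)+(L+B)^\top P$ is positive definite, and $|x_i|\le R/(1-\lambda)$. The gain conditions of HEL's Theorem 1 are therefore met by every large $c$ with the matching $k$. The plant above satisfies HEL's assumptions. So that theorem is false, and no other condition on a common triple $(c,k,\Gamma)$ can repair it, unless the condition involves the size of the unknown parameters.

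**Remark 4.** Adaptation causes the failure. If the estimates are frozen, then $z_i$ is bounded. Whenever $|s_i|$ is the largest of the six normalized errors and is close to $1$, we then have

$$R_i\frac{d|s_i|}{dt}\le-(1-\lambda)|K(s_i)|+O(1)<0.$$

So the errors stay away from the boundary for every $c>0$.

**Remark 5.** The escaping solution is antisymmetric, and we do not claim that escape survives asymmetric perturbations. By continuous dependence, however, any given bound on the control is exceeded on an open set of nearby plants and initial conditions.

## V. Guaranteed Performance for States of One Sign

**Assumption 2.** For every $t\ge0$, every state $x$ inside the funnel lies in $[0,X]^N$.

Inside the funnel, $|x_i-x_0|\le\Delta:=\bar\delta\max_jq_j\max_j\rho_{j0}$. Assumption 2 therefore holds whenever $\Delta\le x_0(t)\le X-\Delta$. Nonpositive states reduce to this case by reflection.

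Near $s=1$, the function $\psi$ is increasing and comparable to $\ln\frac1{1-s}$. Moreover, $|\psi(s)|\le\ln\frac1{1-|s|}+C$. Hence

$$\varrho\ge C^{-1}e^{|\psi|},\qquad \int_0^{|s|}|\varrho\psi|\le C\big(1+\psi(s)^2\big),\qquad \psi(s)\le\psi(\tilde s)+C\ \text{ for }s\le\tilde s. \tag{19}$$

**Theorem 2.** Consider (2)–(3) on a leader-rooted digraph, under Assumption 2. There is a constant $C_*$, depending only on the graph, $X$ and the transformation, with the following property. If $\Gamma_i>0$ for all $i$, and

$$k>0,\qquad c\ge\big(C_*\max_i\Gamma_i\big)^{1/2}, \tag{20}$$

then every solution that starts inside the funnel exists for all $t\ge0$. The signals $\epsilon,\hat\theta,\hat\sigma,u$ are bounded, uniformly over bounded sets of $\epsilon(0),\hat\theta(0),\hat\sigma(0)$.

**Proof:** Absorb $\theta_i|x_i|+\sigma_i$ into $w_i$, so that $\vartheta_i^\circ=0$. Put $v_i=\dot x_i$. For a time $t_*$ in the interval of existence, let

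$$S=\max_i\max_{[0,t_*]}|v_i|/q_i.$$

We show that $S$ cannot exceed a threshold independent of $t_*$.

Below, $C$ depends only on the graph, $X$ and the transformation. The symbol $O(\cdot)$ refers to large $S$. Its constants may depend on the controller, the plant, the leader and the bounds on the initial data, but not on $t_*$. Set

$$H_0=e^{-NX},\qquad \eta=\frac{(1-\lambda)H_0\min_jq_j}{12\sum_jq_j}.$$

Differentiating $R_is_i=e_i/m_i$ gives

$$R_i\dot s_i=v_i-(Wv)_i+O(1). \tag{21}$$

In Steps 1 and 2 we fix an agent and drop its index, except in $q_i$.

*Step 1: polynomial bounds.* Let $\nu=(x\alpha-\beta)/\|\phi\|$, which is the component of $\vartheta$ orthogonal to $\phi(x)$. Since $x\ge0$, direct calculation gives

$$\dot z=-\frac{\|\phi\|^2G}{R}+\beta v-\kappa z,\qquad \dot\nu=\frac{zv}{\|\phi\|^3}-\kappa\nu,\qquad \beta=\frac{xz}{1+x^2}-\frac\nu{\|\phi\|}. \tag{22}$$

While $|z|\le2q_iS$, the second equation and $\kappa>0$ give $\|\vartheta\|=O(S^2)$. At a first time with $z=\pm2q_iS$, we would have $\pm K\ge q_iS-O(1)$. By (19), $\pm G$ would then be exponentially large in $S$. This forces $\pm\dot z<0$, a contradiction. Therefore

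$$|z|\le2q_iS,\qquad |K|\le4q_iS,\qquad \|\vartheta\|=O(S^2). \tag{23}$$

Next, integrate the identity

$$\frac d{dt}(s\alpha)=\dot s\alpha-\frac{sG}R-\kappa s\alpha$$

over an interval of length at most $1$. Since $sG\ge|G|/2-O(1)$, we get $\int|G|\,dt=O(S^3)$. By (19), the set

$$Z=\{t:\ |K|\ge S^{1/4}\}$$

meets each such interval in a set of measure $O(S^{-4})$.

Because $z=v+K-w$, we have $zv\ge-(K-w)^2/4$. The integral of $(K-w)^2$ over each such interval is $O(S^{1/2})$. Hence (22) and $\kappa>0$ give $\nu\ge-O(S^{1/2})$. Outside $Z$ we have $z=v+O(S^{1/4})$, and so

$$\beta\le\tfrac12v^++O(S^{1/2})\qquad(t\notin Z). \tag{24}$$

*Step 2: one fast excursion.* Let $\varsigma=\pm1$. Suppose that $\varsigma v>0$ and $\varsigma R\dot s\ge\eta q_iS$ on $[t_1,t_2]$. Then $t_2-t_1=O(1/S)$, and both $x$ and $s$ are monotone.

By the last inequality in (19), the term $-\varsigma K$ increases by at most $O(1)$. Thus, for $t\in[t_1,t_2]$,

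$$|v(t)|\le|v(t_1)|+\int_{t_1}^t\Big(\frac{\|\phi\|^2(-\varsigma G)^+}R+\beta|v|+\kappa|z|\Big)dt+O(1).$$

We estimate the three terms in the integral.

- The third contributes $O(1)$.
- The second contributes at most $\frac12\int v^+|v|\,dt+O(S^{1/2})$. This follows from (24) and $\int|v|\,dt\le X$, together with (23) on $Z$.
- In the first, use $dt/R\le|ds|/(\eta q_iS)$. The function $(-\varsigma G)^+$ vanishes near the end of $(-1,1)$ toward which $s$ moves. By (19) and (23), the contribution is at most

$$\frac{C\Gamma\big(1+\psi(s(t_1))^2\big)}{\eta S}\le\frac{C\Gamma S}{\eta c^2}+O(1).$$

Choose $C_*$ so that (20) implies $C\Gamma/(\eta c^2)\le\eta q_i/2$ for all agents. For large $S$ we obtain, using Gronwall's inequality in the second case,

$$|v(t)|\le|v(t_1)|+\eta q_iS\qquad(\varsigma=-1), \tag{25}$$

$$v(t)\le\big(v(t_1)+\eta q_iS\big)\,e^{(x(t)-x(t_1))/2}\qquad(\varsigma=+1). \tag{26}$$

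*Step 3: downward velocities are small.* Let $S^-$ be the maximum of $(-v_i)^+/q_i$ over all agents and over $[0,t_*]$. Consider a maximal interval on which

$$-v_i\ge q_i(\lambda S^-+2\eta S).$$

It starts with equality, because $v_i(0)=O(1)$. By (1) and (21), we have $-R_i\dot s_i\ge\eta q_iS$ on it. So (25) gives $S^-\le\lambda S^-+3\eta S$. That is,

$$S^-\le\frac{3\eta S}{1-\lambda}=\frac{H_0S\min_jq_j}{4\sum_jq_j}<S. \tag{27}$$

*Step 4: upward velocities.* Put $H(t)=\exp(-\sum_jx_j(t))\in[H_0,1]$. Let $M$ be the maximum of $Hv_i/q_i$ over all agents and over $[0,t_*]$. By (27), the maximum $S$ is attained by a positive velocity, so $M\ge H_0S$.

Consider a maximal interval on which

$$Hv_i\ge\tfrac{1+\lambda}2q_iM.$$

It also starts with equality, at some time $t_1$. By (1) and (21), on this interval

$$R_i\dot s_i\ge\tfrac{1-\lambda}2q_iH_0S-O(1)\ge\eta q_iS.$$

Moreover, $v_i\ge q_iH_0S/2$. So (27) gives $\sum_{j\ne i}v_j\ge-v_i/2$, and hence $\dot H\le-Hv_i/2$. The decay of $H$ cancels the exponential factor in (26), and

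$$Hv_i\le H(t_1)\big(v_i(t_1)+\eta q_iS\big)\le q_i\Big(\tfrac{1+\lambda}2M+\eta S\Big)<q_iM.$$

This contradicts the fact that $M$ is attained.

Thus $S$ is bounded independently of $t_*$. Step 1 applies to any sufficiently large upper bound for $S$. So (23) bounds the transformed errors and the estimates, and therefore the control. The solution stays away from the funnel boundary and extends to all $t\ge0$. ∎

**Corollary 1.** Consider any leader-rooted digraph, any performance functions as in Section III, and a leader with a known bound $|x_0|\le x_M$. The conclusion of Theorem 2 holds for the following design.

1. Compute $\Delta$ from the graph and the funnels.
2. Replace $|x_i|$ by $x_i+x_M+\Delta$ in both laws in (3).
3. Choose the gains by (20), with $X=2(x_M+\Delta)$.

**Proof:** Translate the leader and all agents by $x_M+\Delta$. The errors are unchanged, and Assumption 2 holds. ∎

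## VI. Examples

**Example 1 (any performance function).** Fix any common performance function and any $\bar\delta$. Take the ring with

$$a+b=\bar\delta\rho_{i0}/R_*,\qquad b=\mu(a+b)/16.$$

Assumption 1 holds. Thus every such specification has a six-agent network on which all common tunings of (3) fail.

**Example 2 (unit weights).** Arrange six layers of $n\ge16/\mu$ agents in a cycle. Each agent hears the leader and every agent of the preceding layer, all with weight $1$. This digraph is strongly connected, and $p_i=1$. Solutions that are constant on each layer obey the ring equations with $a=n$ and $b=1$. Theorem 1 therefore applies whenever $\bar\delta\rho_{i0}\ge(n+1)R_*$.

**Example 3 (moving the leader).** Keep the ring and the funnel of Assumption 1, and use controller (3). If the leader rests at $0$, no common tuning works for all plants. If it rests at $R/(1-\lambda)$, then Assumption 2 holds, and every sufficiently large $c$ with any $k>0$ works for all plants. The two problems differ only in the position of the leader relative to the corner of the regressor.

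## VII. Conclusion

In this paper, we showed that gain tuning cannot give the HEL controller a general performance guarantee. On a weakly pinned six-agent ring with a wide initial funnel around the origin, every common tuning admits finite-time escape for some plant. The same holds for every barrier design of the form (4) with Property 1. When the funnel keeps the states of one sign, positive leakage and a large coupling gain do give the guarantee on every leader-rooted digraph. A constant shift of the regressor always creates this situation when a bound on the leader is known.

The two theorems do not classify all networks, and their constants are very conservative. Future work could treat narrow funnels around the origin, strong pinning, and gains that differ between opposite agents of the ring.
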